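\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Anisotropic Consensus-Based Optimization with Mini-Batches: A Sharp Collapse Threshold and Global Convergence in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Anisotropic Consensus-Based Optimization with Mini-Batches}
\institute{}
\maketitle

\begin{abstract}
We analyze anisotropic consensus-based optimization (CBO) in the form used to train neural networks: the consensus point is computed from a random batch of fixed size $n$, all particles are updated, and the objective is observed with noise. For small weight parameters the batches create a sharp threshold at $\sigma^2=2\lambda n/(n+1)$, inside the range where the usual mean-field theory predicts consensus. Below the threshold the swarm collapses where it starts. Slightly above it, on a large search box, the swarm regulates its own width in every coordinate, although its noise is purely multiplicative. Its consensus point then performs simulated annealing with polynomial overhead. As a consequence, a number of particles and evaluations polynomial in the dimension suffices to globally minimize a class of nonconvex functions that are separable, or locally coupled, in an unknown basis. The scheme also trains two-layer networks to near-optimal loss at a cost polynomial in the number of neurons. The degrees of the polynomials are large.
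\end{abstract}

\section{Introduction}

We wish to find a global minimizer $v^*$ of a nonconvex function $\CE:\R^d\to\R$ from possibly noisy function values. For large $d$, the first question about any method is whether its cost is polynomial or exponential in $d$.

Consensus-based optimization \cite{PTTM} moves $N$ particles towards a weighted average of their positions and perturbs them in proportion to their distance from it. Carrillo, Jin, Li and Zhu \cite{CJLZ} adapted it to high dimensions by making the noise coordinatewise and by introducing mini-batches. With their full update, the scheme reads
\begin{equation}\label{eq:cbo}
V^i_{t+1}=V^i_t-\lambda\Delta t\,(V^i_t-\bar v_t)+\sigma\sqrt{\Delta t}\,\diag(V^i_t-\bar v_t)\,\xi^i_t
\end{equation}
for $i=1,\dots,N$ and $t=0,1,\dots$, where all $V_0^i$ and $\xi_t^i$ have law $\mathcal N(0,\Id)$. The consensus point is
\begin{equation}\label{eq:cons}
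\bar v_t=\frac{\sum_{i\in\mathcal B_t}\omega_t(V_t^i)V_t^i}{\sum_{i\in\mathcal B_t}\omega_t(V_t^i)},\qquad
\omega_t(v)=e^{-\alpha_t\min\{\widehat\CE_t(v),H\}}\,\one_{|v|_\infty\le R}.
\end{equation}
Here $\mathcal B_t$ is a uniformly random set of $n$ indices. The $\widehat\CE_t$ are identically distributed random functions with mean $\CE$, for example the losses on random batches of data. All these random inputs are independent. The constants $R$ and $H$ only affect the objective far from the minimizer: it is $+\infty$ outside a large box and capped at a high level inside. If all weights vanish we put $\bar v_t=0$.

Fornasier, Klock and Riedl \cite{FKR} prove that the full-batch mean-field limit of anisotropic CBO approaches $v^*$ at the dimension-independent rate $2\lambda-\sigma^2$. They also train a network with about $2000$ parameters, using batches of size $n=10$ and the full update. Their theorem does not cover this algorithm, because $\bar v_t$ remains random as $N\to\infty$ when $n$ is fixed. Nor does a mean-field rate bound the number of particles. This leaves open whether the implemented scheme can escape the curse of dimensionality.

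\subsubsection{Prior Arts.}
Convergence results for finitely many particles are given in \cite{FKRglobal,BRVstrong}, with constants at least exponential in $\alpha$. The closest work is that of Bonandin, Riedl and Veneruso \cite{BRV}. For objectives that split into blocks along the coordinate axes, they show that $\alpha$ can be chosen block by block. The constants in \cite[Theorem~1.2]{BRV} are again exponential in $\alpha$, which grows with the inverse accuracy and the inverse failure probability per block. Their analysis needs the noise to be aligned with the blocks, and they leave the design of a method that learns this alignment as an open problem. Fiedler and Roith \cite{FR} estimate the hidden basis from finite-difference Hessians before running CBO. They ask for guarantees beyond exact separability and for a method with a single stage.

Consensus formation under random batches is studied in \cite{KHJK}. Premature collapse is prevented in \cite{BDP,FHKM} by changing the noise so that it does not vanish at consensus. A gradient-like behavior of CBO is described in \cite{RKGF}. The idea that weak selection and sampling noise drive a population mean towards a Gibbs law goes back to quantitative genetics \cite{Lande}, where the population variance is taken as given. A related annealing effect for zeroth-order gradient descent appears in \cite{ZO}. For \eqref{eq:cbo}, controlling the variance is the main difficulty.

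\subsubsection{Contribution.}
We show that the batches alone can prevent collapse. For every $n\ge2$ and $\sigma^2$ slightly above $2\lambda n/(n+1)$, the swarm settles at a small positive width. The consensus point then follows the Langevin diffusion at inverse temperature
\[
\beta=\frac{2(n-1)\alpha}{\lambda\Delta t},
\]
with only polynomial overhead. Below this noise level, with all other parameters unchanged, the method makes no progress on any objective (Theorem~\ref{thm:main}).

This yields polynomial complexity bounds for the discrete, finite-particle scheme in the range $\sigma^2<2\lambda$. We are not aware of earlier such bounds for \eqref{eq:cbo}. For instance, the scheme locates the minimizer of an arbitrarily rotated Rastrigin function to accuracy $\varepsilon$ at cost $(d/\varepsilon)^{O(1)}$. No alignment and no estimation of the basis are needed, and overlapping couplings can be handled as well (Theorem~\ref{thm:opt}). We also obtain a global training guarantee for two-layer networks (Theorem~\ref{thm:nn}). Both applications combine Theorem~\ref{thm:main} with known techniques for the Langevin diffusion.

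These are complexity results, not tuning advice. The exponents are very large, $\alpha$ is small, and $N$ exceeds the number of evaluations. In particular, they do not explain success with $100$ particles, and they do not conflict with the failures on rotated functions observed in \cite{FR} for customary parameters.

\subsubsection{Organization.}
Section~\ref{sec:main} introduces the mean-field model for a fixed batch size and states the main results, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:nn} treats neural networks, and Section~\ref{sec:concl} lists open questions.

\subsubsection{Notation.}
We write $|v|$ for the Euclidean norm, $\nu(f)=\int f\,d\nu$, and $\|X\|_j=(\E|X|^j)^{1/j}$. Put $h=\lambda\Delta t$ and $\theta=\sigma^2/(2\lambda)$. The \emph{cost} of a run with output $\bar v_K$ is $N(K+1)$. It bounds the numbers of particle updates and of evaluations. Constants $C_n$ depend only on $n$ and may change from line to line.

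\section{Global Convergence in Polynomial Time}\label{sec:main}

\subsection{The Mean-Field Chain and Propagation of Chaos}

\begin{definition}\label{def:chain}
The mean-field chain starts from $\rho_0=\mathcal N(0,\Id)$. Given the past, it draws $n$ independent points from $\rho_t$ and forms their consensus point $\bar v_t$ as in \eqref{eq:cons}. With $\bar v_t$ held fixed, $\rho_{t+1}$ is the law obtained from $\rho_t$ by one step of \eqref{eq:cbo}.
\end{definition}

The laws $\rho_t$ are random. Since the noise is anisotropic, they are product measures, whatever the objective.

\begin{lemma}\label{lem:chaos}
The laws of $(\bar v_0,\dots,\bar v_K)$ in the particle scheme and in the mean-field chain are within total variation distance $n^2(K+1)^2/N$.
\end{lemma}

\begin{proof}
The stated quantity bounds the probability that two of $\mathcal B_0,\dots,\mathcal B_K$ intersect. Condition on any disjoint choice of batches. The particles in $\mathcal B_t$ have not influenced $\bar v_0,\dots,\bar v_{t-1}$, so their initial positions and noises are independent of these points. Given these points, they are therefore independent with law $\rho_t$. \qed
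\end{proof}

\subsection{Main Results}

\begin{definition}
A problem has \emph{size} $P$ if $d\le P$, the gradient $\nabla\CE$ is $P$-Lipschitz, and for all $v$
\[
\CE(v)\ge |v|/P-P,\qquad 0\le\widehat\CE_t(v)\le P(1+|v|^2).
\]
\end{definition}

\begin{theorem}\label{thm:main}
Fix $n\ge2$ and $\lambda>0$. For every $P\ge C_n$ there are parameters $\Delta t,\sigma,N,H,R$ and a width $s\in(0,1)$, depending only on $n,\lambda,P$, with
\[
\frac{2n}{n+1}\lambda<\sigma^2<2\lambda,\qquad N,\ H,\ R,\ 1/h,\ 1/s\le P^{C_n},
\]
such that the following holds for every problem of size $P$. Put $\delta=h^2s^2/(2n)$. Let $1\le K\delta\le P$, choose any $\beta_0,\dots,\beta_K\in[0,P]$, and run \eqref{eq:cbo} with $\alpha_t=h\beta_t/(2(n-1))$.
\begin{enumerate}[label=(\roman*)]
\item Let $\mathbf B$ be a standard Brownian motion and let $Z$ solve
\begin{equation}\label{eq:langevin}
dZ_\vartheta=-\beta_{\lfloor\vartheta/\delta\rfloor}\nabla\CE(Z_\vartheta)\,d\vartheta+\sqrt2\,d\mathbf B_\vartheta
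\end{equation}
from any independent initial value with $|Z_0|\le P^{-3}$. Then
\[
|\E\phi(\bar v_K)-\E\phi(Z_{K\delta})|\le1/P
\]
for every $1$-Lipschitz function $\phi:\R^d\to[0,1]$.
\item If $\sigma$ is replaced by any value with $\sigma^2\le2\lambda\big(\frac n{n+1}-\frac1P\big)$, then $|\bar v_K|\le1/P$ with probability at least $1-1/P$.
\end{enumerate}
\end{theorem}

We apply this to the following class. Let $\kappa,B,W\ge2$.

\begin{definition}[Assumptions]\label{def:class}
We consider $\CE(v)=F(Av)$ with $\|A\|,\|A^{-1}\|\le\kappa$ and $F(z)=\sum_{k=1}^df_k(z_k)+\sum_jg_j(z)$, where
\begin{enumerate}[label=A\arabic*,leftmargin=30pt]
\item $\nabla F$ is $B$-Lipschitz, and each $f_k\in C^2(\R)$ satisfies $f_k\ge0$, $f_k(0)\le B$ and $f_k''\ge1/B$;
\item each of the finitely many $g_j\ge0$ depends only on the coordinates in a nonempty interval $I_j\subset\{1,\dots,d\}$, and $\sum_{j:k\in I_j}\sup g_j\le W$ for all $k$.
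\end{enumerate}
For convergence to the minimizer itself we require in addition that
\begin{enumerate}[label=A\arabic*,leftmargin=30pt,start=3]
\item the $I_j$ partition $\{1,\dots,d\}$ into blocks of size at most $d_0$, and each $F_j=g_j+\sum_{k\in I_j}f_k$ has a minimizer $z_j^*\in\R^{I_j}$, is convex on the ball of radius $1/B$ around it, and satisfies $F_j(z)-F_j(z_j^*)\ge|z-z_j^*|^2/B$ on $\R^{I_j}$.
\end{enumerate}
\end{definition}

With exact evaluations, such a problem has size $(\kappa dBW)^{O(1)}$. Assumption A2 allows chains of couplings $g_k(z_k,z_{k+1})$ that connect all variables. The Rastrigin function $\sum_kz_k^2+\frac52(1-\cos2\pi z_k)$ of \cite{FKR}, which has exponentially many local minima, satisfies A1--A3 with $d_0=1$ and absolute constants $B,W$.

\begin{theorem}\label{thm:opt}
Fix $n\ge2$ and $\varepsilon\in(0,1/2)$. Consider a problem of size $P_0$ satisfying A1 and A2. In each case below there are parameters for \eqref{eq:cbo}, with $\sigma^2<2\lambda$ and depending on $A$ and $F$ only through the stated bounds, such that the conclusion holds with probability at least $1-\varepsilon$.
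\begin{enumerate}[label=(\roman*)]
\item $\CE(\bar v_K)\le\min\CE+\varepsilon d$, at cost at most $(\kappa P_0)^{C_n}(BW/\varepsilon)^{C_nW/\varepsilon}$.
\item If A3 holds as well, $|\bar v_K-v^*|\le\varepsilon$, at cost at most $(2^{d_0}\kappa P_0/\varepsilon)^{C(n,B,W)}$.
\end{enumerate}
\end{theorem}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:opt}}\label{sec:proof}

Section~\ref{sec:sketch} outlines the argument and fixes the parameters. Sections~\ref{sec:tails}--\ref{sec:sym} contain the estimates for the swarm. Sections~\ref{sec:end} and~\ref{sec:opt} complete the two proofs.

\subsection{Proof Sketch and Parameters}\label{sec:sketch}

By Lemma~\ref{lem:chaos} we may work with the mean-field chain. Let $m_t$ be the mean of $\rho_t$, let $y_t=(\bar v_t-m_t)/s$, and let $\bigotimes_k\nu_{t,k}$ be the law of $(V-m_t)/s$ for $V\sim\rho_t$. Then
\[
m_{t+1}=m_t+hs\,y_t.
\]
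When working with one coordinate we drop the index $k$. If the $y_t$ are regarded as given numbers, $\nu_t$ is the law of $X_t$, where
\begin{equation}\label{eq:X}
X_{t+1}=(1-h)X_t+\sqrt{2\theta h}\,(X_t-y_t)\xi_t,\qquad X_0\sim\mathcal N(0,s^{-2}).
\end{equation}
Moments of $X_t$ always refer to $X_0$ and the $\xi_t$ only. The law $\nu_t$ is centered, and its variance $a_t$ satisfies
\begin{equation}\label{eq:a}
a_{t+1}=\big((1-h)^2+2\theta h\big)a_t+2\theta h\,y_t^2 .
\end{equation}

For equal weights, $y_t^2$ has conditional mean $a_t/n$. So \eqref{eq:a} is critical at $\theta=n/(n+1)$. Slightly above this value the variance tends to grow. However, $\nu_t$ develops polynomial tails, and the part outside the box does not contribute to $y_t$. This loss increases with the width and stabilizes it (Proposition~\ref{prop:width}). The box also gives $m_t$ a drift. Moment bounds alone would allow this drift to exceed the one caused by $\CE$, so we must show that the two tails cancel to high precision (Proposition~\ref{prop:sym}). After that, the increments of $m_t$ have the mean and covariance of an Euler step for \eqref{eq:langevin}.

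We choose
\begin{gather*}
b=1/n,\quad\iota=b/20,\quad q=2+19\iota,\quad M=P^6,\quad H=P^{14},\quad s=P^{-30n},\\
L=P^{j_0},\quad R=sL,\quad h=L^{-2-10\iota},\quad N=\lceil4n^2P^4\delta^{-2}\rceil .
\end{gather*}
The error in Lemma~\ref{lem:chaos} is then at most $P^{-2}$.

\begin{remark}[Constants]
Until the end of Section~\ref{sec:end}, the letter $C$ and the constants in $O(\cdot)$ denote quantities bounded by $P^{C_n}$, with an exponent independent of $j_0$. The integer $j_0=j_0(n)$ is fixed last, so large that each of the finitely many such quantities is at most $L^{\iota/4}$.
\end{remark}

To choose $\sigma$, let $\varpi$ be the probability density proportional to $(x^2+b)^{-(p+1)/2}$. Its variance is $b/(p-2)$. For large $L$, the intermediate value theorem gives $p\in(2+b-\iota/2,\,2+b)$ with $\varpi(x^2\one_{|x|\le L})=1$. Set
\[
\theta=\frac1{p-1}\in\Big(\frac n{n+1},1\Big),\qquad\chi(x)=x^2\one_{|x|>L},\qquad\gamma=\varpi(\chi)=\frac b{p-2}-1 .
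\]
Up to factors $C_n$ we have $\gamma\asymp L^{2-p}$. Since $2+b-p=(p-2)\gamma$, it follows that
\begin{equation}\label{eq:gamma}
\gamma\asymp L^{-20\iota},\qquad(1-\theta)(1+\gamma)=\theta b,\qquad\theta(q-1)\le1-\iota/4 .
\end{equation}
Note also that $1/L\le\gamma L^{-4\iota}$, because $\iota\le1/40$.

We write $\E_t$ for the expectation given $\bar v_0,\dots,\bar v_{t-1}$ and define
\[
\tau=\inf\{t:\ |m_t|>M\ \text{ or }\ a_{t,k}\notin[\tfrac12,2s^{-2}]\text{ for some }k\}.
\]
Both $m_t$ and $\bar v_t$ lie in the box, so $|y_t|_\infty\le2L$ always.

\subsection{Moments and Tails}\label{sec:tails}

The estimates of this subsection hold pathwise. Put $t_1=\lceil1/h\rceil$.

\begin{lemma}\label{lem:mom}
For $t<\tau$ we have $h\sum_{(t-t_1)_+\le i<t}y_i^2\le C$ and
\[
\|X_t\|_q^2\le C_n\Big(a_t+h\sum_{i<t}(1-h/C_n)^{t-1-i}a_i\Big)\le C .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:a}, $2\theta hy_i^2\le a_{i+1}-(1-2h)a_i$. Summing gives the first claim. Gaussian hypercontractivity states that $\|c+c'\xi\|_j^2\le c^2+(j-1)c'^2$ for $j\ge2$ and real $c,c'$. Conditioning on $X_t$ and using the triangle inequality, we get
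\begin{equation}\label{eq:hyper}
\|X_{t+1}\|_j^2\le(1-h)^2\|X_t\|_j^2+2\theta h(j-1)\big(\|X_t\|_j+|y_t|\big)^2 .
\end{equation}
For $j=q$, by \eqref{eq:gamma} and Young's inequality, the right side is at most
\[
(1-h/C_n)\|X_t\|_q^2+C_n'\big(a_{t+1}-(1-2h)a_t\big)
\]
with $C_n'\ge2$. Thus $\Theta_t=\|X_t\|_q^2-C_n'a_t$ satisfies $\Theta_{t+1}\le(1-h/C_n)\Theta_t+2C_n'ha_t$ and $\Theta_0\le0$. Iterating gives the second claim. \qed
\end{proof}

We measure the asymmetry of $\nu_t$ in a Hilbert version of the Fourier metrics of kinetic theory \cite{GTW}. With $\hat\nu_t(\zeta)=\nu_t(e^{i\zeta x})$, put
\[
u_t=\hat\nu_t-\overline{\hat\nu_t},\qquad\|u\|^2=\int_\R|u(\zeta)|^2|\zeta|^{-1-2q}\,d\zeta ,
\]
and $u_t=0$ for $t<0$. This norm satisfies $\|u(c\,\cdot)\|=|c|^q\|u\|$. We call $\Sigma=\{x:||x|-L|\le L^\iota/2\}$ the boundary layer.

\begin{lemma}\label{lem:tail}
For $t<\tau$,
\[
\nu_t(\Sigma)\le CL^{-1-q+4\iota},\qquad|\nu_t(x\one_{|x|>L})|\le CL^{1-q}\|u_{t-t_1}\|+CL^{-q+4\iota}.
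\]
\end{lemma}

\begin{proof}
Write $X_t=\Pi X_{t-t_1}+\Xi$. Here $\Pi$ is a product of $t_1$ independent factors $1-h+\sqrt{2\theta h}\,\xi$ and is independent of $X_{t-t_1}$, while $\Xi$ solves \eqref{eq:X} started from $0$ at time $t-t_1$. For $t<t_1$ we take $X_{t-t_1}=0$ and $\Xi=X_t$. By \eqref{eq:hyper} and Lemma~\ref{lem:mom}, the moments of order $5/\iota$ of $\Pi$ and $\Xi$ are at most $C$.

The summands of $\log|\Pi|$ have mean of order $h$, variance $(2\theta+o(1))h$ and third absolute moment of order $h^{3/2}$. Also $\PP(\Pi\le0)\le\sqrt h$. Let $\log\Pi_0$ be Gaussian with the mean and variance of $\log|\Pi|$. By the Berry--Esseen theorem, the distribution functions of $\Pi$ and $\Pi_0$ differ by at most $C\sqrt h$. The function $G(x)=\PP(\Pi_0x>1)$ vanishes for $x\le0$ and is Lipschitz in $\log x$. Its derivative is a lognormal density, hence a Schwartz function, with bounds uniform in $h$.

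We claim that for $z\ge L$ and $|z'-z|\le z^\iota$,
\begin{equation}\label{eq:tail}
\big|\nu_t(\pm x>z')-\nu_{t-t_1}\big(G(\pm x/z)\big)\big|\le CL^{\iota-1}z^{-q(1-\iota)} .
\end{equation}
Since $\PP(|\Xi|>z^\iota)\le Cz^{-5}$, it suffices to compare $\PP(\Pi x>z'')$ with $G(x/z)$ for $|z''-z|\le2z^\iota$. If $|x|\le z^{1-\iota}$, both are at most $Cz^{-5}$. The remaining $x$ have $\nu_{t-t_1}$-mass at most $Cz^{-q(1-\iota)}$, and for them the difference is at most $C(\sqrt h+z^{\iota-1})\le CL^{\iota-1}$. This proves \eqref{eq:tail}.

Taking $z=L$ and $z'=L\pm L^\iota$ gives the first assertion, as $q<3$. For the second, write $G'(x)=\int e^{i\zeta x}\check G(\zeta)\,d\zeta$. By Fubini and Cauchy--Schwarz,
\[
\big|\nu_{t-t_1}\big(G(x/z)-G(-x/z)\big)\big|=\Big|\int\frac{\check G(\zeta)}{i\zeta}\,u_{t-t_1}(\zeta/z)\,d\zeta\Big|\le Cz^{-q}\|u_{t-t_1}\| .
\]
Together with \eqref{eq:tail}, this bounds $T(z)=\nu_t(x>z)-\nu_t(-x>z)$. We conclude from $\nu_t(x\one_{|x|>L})=LT(L)+\int_L^\infty T(z)\,dz$. \qed
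\end{proof}

\subsection{The Consensus Point of a Batch}

Let $m_t+sx^1,\dots,m_t+sx^n$ be the batch at time $t$, and let $\bar x=b\sum_jx^j$. Define the coordinatewise truncations $\tilde x^j_k=x^j_k\one\{|m_{t,k}+sx_k^j|\le R\}$, and write $\tilde x=\tilde x^1$. For $t<\tau$, this indicator agrees with $\one\{|x^j_k|\le L\}$ unless $x^j_k\in\Sigma$. Put $\CE^H(v)=\E\min\{\widehat\CE_t(v),H\}$ and $\tilde a_{t,k}=a_{t,k}-\nu_{t,k}(\chi)$.

\begin{lemma}\label{lem:batch}
For $t<\tau$ and all $k,l$,
\begin{gather}
\E_t|y_{t,k}-\bar x_k|\le CL^{1-q},\qquad\E_ty_{t,k}^4\le CL^{4-q},\label{eq:b1}\\
\E_t\,y_{t,k}y_{t,l}=b\,\tilde a_{t,k}\one_{k=l}+O(1/L),\label{eq:b2}\\
\E_ty_t=\E_t\tilde x-\alpha_t(1-b)\Cov_t\big(\tilde x,\CE^H(m_t+s\tilde x)\big)+O(L^{-q}).\label{eq:b3}
\end{gather}
\end{lemma}

\begin{proof}
Let $E_j=\min\{\widehat\CE_t(m_t+s\tilde x^j),H\}$ and $\bar E=b\sum_jE_j$. Let $y'$ be the mean of the $\tilde x^j$ with weights $e^{-\alpha_tE_j}$. Since $\alpha_tH\le Ch$,
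\begin{equation}\label{eq:yprime}
y'=b\sum_j\big(1-\alpha_t(E_j-\bar E)+O(h^2)\big)\tilde x^j .
\end{equation}
We have $y_t=y'$ outside the event $\Omega$ that some $x_k^j$ is truncated. Both $|y_{t,k}|$ and $|y'_k|$ are at most $Y_k=M/s+\sum_j|\tilde x_k^j|$, and $\E_tY_k^4\le CL^{4-q}$ by Lemma~\ref{lem:mom}.

Each of the $nd$ truncations has probability at most $CL^{-q}$. The variable $\tilde x_k^j$ vanishes when it is itself truncated, and it is independent of all other truncations. Hence $\E_t(Y_k^2\one_\Omega)\le CL^{-q}$, and we may replace $y_t$ by $y'$ in first and second moments.

Now \eqref{eq:b1} follows from \eqref{eq:yprime} and $\E_t|\tilde x_k-x^1_k|\le CL^{1-q}$. For \eqref{eq:b2}, use that the $\tilde x_k^j$ are independent with means $O(L^{1-q})$, and that $|\E_t\tilde x_k^2-\tilde a_{t,k}|\le4L^2\nu_{t,k}(\Sigma)\le C/L$. For \eqref{eq:b3}, average \eqref{eq:yprime} first over $\widehat\CE_t$. What remains is the expectation of a sample covariance. \qed
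\end{proof}

\subsection{Self-Regulation of the Width}

We use a corrector in the manner of \cite{PSV}. The operator $\mathcal L\psi=\theta(x^2+b)\psi''-x\psi'$ equals $\theta\varpi^{-1}((x^2+b)\varpi\psi')'$. Therefore the even function $\psi$ given by
\begin{equation}\label{eq:psi}
\psi(0)=0,\qquad\psi'(x)=\frac1{\theta(x^2+b)\varpi(x)}\int_0^x(\gamma-\chi)\varpi
\end{equation}
solves $\mathcal L\psi=\gamma-\chi$. At $\pm L$, where $\psi''$ jumps, we define it by this equation.

\begin{lemma}\label{lem:psi}
We have $\psi\ge0$ and $|\psi''|\le C_n$, and $|\psi'''(x)|\le C_n\min\{\gamma,1/|x|\}$ for $|x|\ne L$. For $t<\tau$,
\[
\nu_t(\psi)+\nu_t(\chi)\le CL^{2-q},\qquad\Gamma_t:=\theta b\,\nu_t(\psi'')-\gamma\in[\gamma/C,\,C\gamma].
\]
\end{lemma}

\begin{proof}
Let $w(x)=\min\{1,\gamma(1+|x|)^{p-2}\}$. For $0\le x\le L$ the integral in \eqref{eq:psi} lies in $[0,C_n\gamma\min\{1,x\}]$. For $x>L$ it equals $\int_x^\infty(\chi-\gamma)\varpi\in[0,C_nx^{2-p}]$. So $0\le\psi'\le C_nxw$ for $x\ge0$. The equation for $\psi$ and its derivative then give $|\psi''|\le C_nw$ and $|\psi'''|\le C_nw/(1+|x|)$. Since $w\le C_n((1+|x|)/L)^{q-2}$ and $\nu_t(w)\le C\gamma$, all upper bounds follow from Lemma~\ref{lem:mom}.

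On $[0,L)$, differentiating the equation twice yields
\[
\big((x^2+b)^{(5-p)/2}\psi'''\big)'=2(p-2)(x^2+b)^{(3-p)/2}\psi'' ,
\]
with $\psi''(0)=\gamma/(\theta b)$ and $\psi'''(0)=0$. Hence $\psi''$ increases on $[0,L)$, and $\psi''(1/2)-\psi''(0)\ge\gamma/C_n$. From $a_t\ge1/2$, $\|X_t\|_q\le C$ and H\"older's inequality we get $\nu_t(|x|\ge1/2)\ge1/C$. The set $\{|x|\ge L\}$ has mass at most $CL^{-q}$. Thus $\Gamma_t=\theta b\,\nu_t(\psi''-\psi''(0))\ge\gamma/C$. \qed
\end{proof}

\begin{proposition}\label{prop:width}
Let $t_0=\lceil L^{23\iota}/h\rceil$. With probability at least $1-1/L$ the following two statements hold. If $\tau\le K$, then $|m_\tau|>M$. For all $k$ and all $t\in[t_0,K]$ with $t<\tau$,
\[
|a_{t,k}-1|\le3L^{-\iota},\qquad\nu_{t,k}(|x|^q)\le C_n .
\]
\end{proposition}

\begin{proof}
Fix a coordinate and let $t<\tau$.

\noindent\textbf{One step of the corrector:}
A step of \eqref{eq:X} from $x$ has increment $\Delta=-hx+\sqrt{2\theta h}(x-y_t)\xi$. Suppose $|\xi|\le\log L$. Then $|\Delta|\le L^{-4\iota}$ if $|x|\le2L$, and $|\Delta|\le|x|/L$ otherwise. By Lemma~\ref{lem:psi}, the oscillation of $\psi''$ between $x$ and $x+\Delta$ is at most $C\gamma L^{-4\iota}+C\one_\Sigma(x)$. In Taylor's formula, the layer contributes $O(hL^2\nu_t(\Sigma))=O(h/L)$, and the event $|\xi|>\log L$ contributes $O(h(1+y_t^2)/L)$. So
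\[
\nu_{t+1}(\psi)-\nu_t(\psi)=h\,\nu_t\big(\theta(x-y_t)^2\psi''-x\psi'\big)+O\big(h(1+y_t^2)\gamma L^{-4\iota}\big).
\]

\noindent\textbf{The restoring force:}
By \eqref{eq:b1}, $|\E_ty_t|\le C/L$. Using \eqref{eq:a}, \eqref{eq:gamma} and \eqref{eq:b2}, we obtain
\begin{align*}
\E_t[\nu_{t+1}(\psi)-\nu_t(\psi)]/h&=\gamma-\nu_t(\chi)+\theta b(\tilde a_t-1)\nu_t(\psi'')+O(\gamma L^{-4\iota}),\\
\E_t[a_{t+1}-a_t]/h&=2(1-\theta)\big(\gamma\tilde a_t-\nu_t(\chi)\big)+O(1/L).
\end{align*}
The unknown tail term $\nu_t(\chi)$ cancels in $D_t=a_t-1-2(1-\theta)\nu_t(\psi)$. Both $a_t-1$ and $\tilde a_t-1$ equal $D_t+O(L^{-19\iota})$. Therefore
\begin{equation}\label{eq:restore}
\E_t[D_{t+1}-D_t]=-2(1-\theta)h\,\Gamma_tD_t+O(h\gamma L^{-4\iota}).
\end{equation}
Moreover $|D_{t+1}-D_t|\le Ch(1+y_t^2)$, so by \eqref{eq:b1}
\begin{equation}\label{eq:incr}
|D_{t+1}-D_t|\le CL^{-10\iota},\qquad\E_t(D_{t+1}-D_t)^2\le Ch\gamma L^{-9\iota}.
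\end{equation}

\noindent\textbf{Concentration:}
Define
\[
\eta_t=\max\{L^{-\iota},\,s^{-2}-th\gamma L^{-2\iota}\},\qquad S_t=\exp\big(L^{2\iota}(D_t-\eta_t)\big).
\]
If $D_t\ge\eta_t$, then by \eqref{eq:restore} the conditional drift of $D_t-\eta_t$ is at most $-h\gamma L^{-\iota}/C$. With \eqref{eq:incr} and $e^z\le1+z+z^2$ for $|z|\le1$, this gives $\E_tS_{t+1}\le S_t$. If $D_t<\eta_t$, then $S_{t+1}\le2$. As $0\le D_0\le\eta_0$, we get $\E S_{t\wedge\tau}\le1+2t$. The same argument applies to $\exp(-L^{2\iota}(D_t+L^{-\iota}))$.

By Markov's inequality and a union bound, outside an event of probability $CK^2e^{-L^\iota}\le1/L$ we have
\[
-2L^{-\iota}\le D_t\le\eta_t+L^{-\iota}
\]
for all coordinates and all $t\le K\wedge\tau$. One step changes $a_t$ by at most $CL^{-10\iota}$, so on this event $a_t$ does not leave $[\frac12,2s^{-2}]$ up to time $K\wedge\tau$. Finally, $\eta_t=L^{-\iota}$ for $t\ge t_0/2$. This gives the bound on $a_t$, and Lemma~\ref{lem:mom} gives the moment bound for $t\ge t_0$. \qed
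\end{proof}

\subsection{Cancellation of the Two Tails}\label{sec:sym}

The term involving $\CE^H$ in \eqref{eq:b3} is of order $h$. The direct bound $CL^{1-q}$ for $\E_t\tilde x$ is much larger. We now improve it.

\begin{proposition}\label{prop:sym}
For all $t$ we have $\E[\|u_t\|^2\one_{t<\tau}]\le Ch$ and $\E[|\E_t\tilde x|\one_{t<\tau}]\le ChL^{-5\iota}$.
\end{proposition}

\begin{proof}
Since $\nu_t$ is centered, each coordinate of $\E_t\tilde x$ equals $-\nu_t(x\one_{|x|>L})+O(L\nu_t(\Sigma))$. As $L^{-q+4\iota}=hL^{-5\iota}$, the second claim follows from the first and Lemma~\ref{lem:tail}.

Fix a coordinate and let $t<\tau$. Put $\varsigma=\sqrt{2\theta h}/(1-h)$ and $\Lambda=1+\varsigma\xi$, so that $X_{t+1}=(1-h)(y_t+\Lambda(X_t-y_t))$. Define
\[
(Q_yu)(\zeta)=\E\big[e^{i\zeta(1-\Lambda)y}u(\Lambda\zeta)\big],\qquad\Phi(y)=(Q_y-Q_{-y})\hat\nu_t .
\]
Then $\hat\nu_{t+1}(\zeta)=(Q_{y_t}\hat\nu_t)((1-h)\zeta)$. Subtracting the complex conjugate gives
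\begin{equation}\label{eq:urec}
\|u_{t+1}\|=(1-h)^q\,\|Q_{-y_t}u_t+\Phi(y_t)\| .
\end{equation}

\noindent\textbf{Dissipation:}
Let $\varrho=\E|\Lambda|^q$. Hypercontractivity and \eqref{eq:gamma} give $(1-h)^q\varrho\le1-h/C_n$. We claim that, for an absolute constant $c_0>0$ and all $y$ and $u$,
\begin{equation}\label{eq:diss}
\|Q_yu\|^2+c_0\|Q_yu-\varrho u\|^2\le\varrho^2\|u\|^2 .
\end{equation}
The operators $(U_cu)(\zeta)=|c|^{-q}e^{i\zeta(1-c)y}u(c\zeta)$, $c\neq0$, are unitary and satisfy $U_cU_{c'}=U_{cc'}$. Let $\Lambda_1,\Lambda_2$ be independent with density $\mathsf p(c)$ proportional to $|c|^qe^{-(c-1)^2/(2\varsigma^2)}$. Then $Q_y=\varrho\,\E U_{\Lambda_1}$, and
\[
\|u\|^2-\|\E U_{\Lambda_1}u\|^2=\tfrac12\E\|U_{\Lambda_1}u-U_{\Lambda_2}u\|^2=\tfrac12\E\|U_{\Lambda_1/\Lambda_2}u-u\|^2 .
\]
The density of $\Lambda_1/\Lambda_2$ at $c$ is $\int\mathsf p(cc')\mathsf p(c')|c'|\,dc'$. Restrict this integral to $c'\in[1,1+\varsigma]$ if $0<c<1$, and to $c'\in[1-\varsigma,1]$ otherwise. There $|cc'-1|\le\max\{\varsigma,|c-1|\}$, so the density is at least $2c_0\mathsf p(c)$. The last display is thus at least $c_0\E\|U_{\Lambda_1}u-u\|^2$, and Jensen's inequality gives \eqref{eq:diss}.

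\noindent\textbf{Size of the forcing:}
We have $Q_y\hat\nu_t(\zeta)=\nu_t(e^{i\zeta x}e^{-\varsigma^2\zeta^2(x-y)^2/2})$. With $\Psi(z)=ze^{-\varsigma^2\zeta^2z^2/2}$, this gives
\[
\partial_y\Phi(y)(\zeta)=\varsigma^2\zeta^2\,\nu_t\big(e^{i\zeta x}[\Psi(y+x)-\Psi(y-x)]\big).
\]
Since $|\Psi'(z)-1|\le2\min\{1,\varsigma|\zeta z|\}$ and $\nu_t(x)=0$, the modulus is at most
\[
4\varsigma^2\zeta^2\,\nu_t\big(|x|\min\{1,|\zeta x|\}+|x|\min\{1,\varsigma|\zeta|(|x|+|y|)\}\big).
\]
Because $2<q<3$, the function $\zeta^2\min\{1,c|\zeta|\}$ has norm $C_nc^{q-2}$. Minkowski's inequality now yields
\[
\|\partial_y\Phi(y)\|\le Ch\big(1+(|y|/L)^{q-2}\big).
\]
As $\Phi(0)=0$ and $|y_t|\le2L$, we get $\E_t\|\Phi(y_t)\|^2\le Ch^2$. By \eqref{eq:b1} we also get
\[
\E_t\|\Phi(y_t)-\Phi(\bar x)\|\le Ch\,\E_t\big[|y_t-\bar x|+L^{2-q}|\bar x|^{q-1}\one_{|\bar x|>2L}\big]\le ChL^{1-q}.
\]

\noindent\textbf{Mean of the forcing:}
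The variable $\bar x$ is the average of $n$ independent samples of $\nu_t$. With $\zeta'=(1-\Lambda)\zeta/n$ and the expectation on the right taken over $\Lambda$,
\[
\E_t\Phi(\bar x)(\zeta)=\E\Big[\hat\nu_t(\Lambda\zeta)\Big(\hat\nu_t(\zeta')^n-\overline{\hat\nu_t(\zeta')}^{\,n}\Big)\Big].
\]
The modulus is at most $n\E|u_t(\zeta')|$. By scaling, $\|\E_t\Phi(\bar x)\|\le C_nh^{q/2}\|u_t\|$.

\noindent\textbf{Concluding the proof:}
By \eqref{eq:diss} and Young's inequality,
\[
\|Q_{-y}u+\Phi\|^2\le\varrho^2\|u\|^2+2\varrho\operatorname{Re}\langle u,\Phi\rangle+(1+1/c_0)\|\Phi\|^2 .
\]
Inserting the preceding bounds into \eqref{eq:urec}, we find
\[
\E_t\|u_{t+1}\|^2\le\big(1-h/C_n+C_nh^{q/2}\big)\|u_t\|^2+ChL^{1-q}\|u_t\|+Ch^2 .
\]
Since $q>2$ and $L^{2-2q}\le h$, this is at most $(1-h/C_n)\|u_t\|^2+Ch^2$ with new constants. The claim follows by induction from $u_0=0$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:end}

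\begin{proof}[Part (i)]
\textbf{Drift and covariance:}
For $t<\tau$, let $\Delta_t=m_{t+1}-m_t$ and
\[
r_t=\big|\delta^{-1}\E_t\Delta_t+\beta_t\nabla\CE(m_t)\big|,\qquad r_t'=\big\|(2\delta)^{-1}\E_t\Delta_t\Delta_t^\top-\Id\big\| .
\]
Nonnegativity and smoothness give $|\nabla\CE|^2\le2P\CE$, so $|\nabla\CE(m_t)|\le2P^7$. Moreover $\CE^H=\CE$ on the ball of radius $M+1$. Treating $|v|\le1$ and $|v|>1$ separately, we see that
\[
|\CE^H(m_t+v)-\CE(m_t)-\nabla\CE(m_t)\cdot v|\le2H|v|^{q-1}.
\]
The covariance matrix of $\tilde x$ is diagonal with entries $a_{t,k}+O(L^{2-q})$. By \eqref{eq:b2}, \eqref{eq:b3} and the choice of $\alpha_t$ and $\delta$,
\begin{align*}
r_t&\le\frac Ch|\E_t\tilde x|+C\max_k|a_{t,k}-1|+4PHs^{q-2}d^{3/2}\max_k\nu_{t,k}(|x|^q)+CL^{-\iota},\\
r_t'&\le C\max_k|a_{t,k}-1|+CL^{-\iota}.
\end{align*}
Here $PHs^{q-2}d^{3/2}\le P^{-12}$. Proposition~\ref{prop:sym} controls the term $\E_t\tilde x$. All other terms are at most $C$, and Proposition~\ref{prop:width} controls them for $t\ge t_0$. Since $\delta t_0\le1/L$,
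\begin{equation}\label{eq:errors}
\delta\sum_{t<K}\E[r_t\one_{t<\tau}]\le P^{-10},\qquad\delta\sum_{t<K}\E[r'_t\one_{t<\tau}]\le CL^{-\iota}.
\end{equation}
Also $|\Delta_t|\le C/L$, so $\E_t|\Delta_t|^3\le C\delta/L$.

\noindent\textbf{Removing the stopping time:}
For $t<\tau$, smoothness gives
\[
\E_t\CE(m_{t+1})-\CE(m_t)\le\delta\big(2P^7r_t+Pd(1+r_t')\big).
\]
Hence $\E\,\CE(m_{K\wedge\tau})\le2P^3$. Outside the ball of radius $M$ we have $\CE\ge P^5-P$. Markov's inequality and Proposition~\ref{prop:width} give $\PP(\tau\le K)\le4P^{-2}$.

\noindent\textbf{Comparison with the diffusion:}
Let $\phi_t(v)=\E[\phi(Z_{K\delta})\mid Z_{t\delta}=v]$. These functions are $P$-Lipschitz. To see this, note that the drift in \eqref{eq:langevin} is $P^2$-Lipschitz. If the remaining time is at most $P^{-2}$, synchronous coupling suffices. Otherwise, add to the solution from $v$ a shift that decreases linearly from $v'-v$ to $0$ in time $P^{-2}$. The shifted process solves \eqref{eq:langevin} from $v'$ with an extra drift of size at most $2P^2|v-v'|$. By Girsanov's theorem and Pinsker's inequality, the two laws after time $P^{-2}$ are within total variation distance $P|v-v'|$.

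Put $\tilde\phi_t(v)=\E\phi_t(v+P^{-7}\xi)$ with $\xi\sim\mathcal N(0,\Id)$. Then $|\tilde\phi_t-\phi_t|\le P^{-5}$ and $|\nabla\tilde\phi_t|\le P$, and the second and third derivatives are at most $C$. One Euler step for \eqref{eq:langevin} from $v$ has mean error at most $C(1+|v|)\delta^{3/2}$. Apply this at $v+P^{-7}\xi$ and replace the drift there by the drift at $v$. For $|v|\le M$ we get
\[
\big|\tilde\phi_t(v)-\E\tilde\phi_{t+1}\big(v-\delta\beta_t\nabla\CE(v)+\sqrt{2\delta}\,\xi\big)\big|\le\delta P^{-3}+C\delta^{3/2}.
\]
Expanding $\tilde\phi_{t+1}$ to second order around $m_t$ gives, for $t<\tau$,
\[
|\E_t\tilde\phi_{t+1}(m_{t+1})-\tilde\phi_t(m_t)|\le\delta\big(Pr_t+Cr_t'+P^{-3}+C/L\big).
\]
We sum up to $K\wedge\tau$ and use \eqref{eq:errors}, the bound on $\PP(\tau\le K)$, and $|Z_0|\le P^{-3}$. This gives $|\E\phi(m_K)-\E\phi(Z_{K\delta})|\le8P^{-2}$.

Finally, $K\ge t_0$. So outside an event of probability $5P^{-2}$ we have $\tau>K$ and $\max_ka_{K,k}\le2$, and then $\E_K|\bar v_K-m_K|\le2s\sqrt d$ by \eqref{eq:b2}. Adding the error from Lemma~\ref{lem:chaos}, the total is at most $15P^{-2}\le1/P$. \qed
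\end{proof}

\begin{proof}[Part (ii)]
Let $\mathsf a_t=\sum_ka_{t,k}$, and let $\tau'$ be the first time at which $\mathsf a_t>P^2\mathsf a_0$ or $|m_t|>1$. For $t<\tau'$, repeat the proof of Lemma~\ref{lem:batch} with second moments in place of $q$-th moments. The event $\Omega$ has conditional probability at most $4n\mathsf a_t/L^2$, and $|\E_t\tilde x|\le2\mathsf a_t/L$. With \eqref{eq:yprime} this gives
\[
\E_t|y_t|^2\le(b+C/L)\mathsf a_t,\qquad|\E_ty_t|\le C\sqrt{\mathsf a_t}/L .
\]
Now $\theta(1+b)\le1-1/P$, so \eqref{eq:a} yields $\E_t\mathsf a_{t+1}\le(1-h/P)\mathsf a_t$. By the maximal inequality, $\tau'$ is caused by $\mathsf a_t$ with probability at most $P^{-2}$. Also $\E[\mathsf a_t\one_{t<\tau'}]\le Ce^{-ht/P}$. Splitting $m_t$ into its drift and martingale parts, we get
\[
\E|m_{K\wedge\tau'}|\le C/L+C\sqrt h\le C/L .
\]
Since $hK\ge1/h$, also $\E[|y_K|\one_{K<\tau'}]\le1/L$. Markov's inequality and Lemma~\ref{lem:chaos} finish the proof. \qed
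\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}\label{sec:opt}

Applying Theorem~\ref{thm:main}(i) to $\phi=\min\{\dist(\cdot,S),P^{-1/2}\}$ for a closed set $S$ gives
\begin{equation}\label{eq:transfer}
\PP\big(\dist(\bar v_K,S)\ge P^{-1/2}\big)\le\PP(Z_{K\delta}\notin S)+P^{-1/2}.
\end{equation}
It therefore suffices to study the diffusion. We take $Z_0$ uniform on $[0,P^{-4}]^d$ and round all times up to multiples of $\delta$. Let $\mu_\beta\propto e^{-\beta\CE}$, which we also regard as a measure in $z=Av$, and put $\mathcal Z(\beta)=\int e^{-\beta(F-\min F)}dz$.

\begin{lemma}\label{lem:poincare}
Under A1 and A2, $\Var_{\mu_\beta}\phi\le\kappa^2dB\beta^{-1}e^{3\beta W}\mu_\beta(|\nabla_v\phi|^2)$.
\end{lemma}

\begin{proof}
This is the cut-width argument of \cite{BKMP}. Let $z,z'$ be independent with law $\mu_\beta$, and put $z^{(k)}=(z'_1,\dots,z'_k,z_{k+1},\dots,z_d)$. Then
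\[
\Var_{\mu_\beta}\phi\le\frac d2\sum_k\E\big(\phi(z^{(k)})-\phi(z^{(k-1)})\big)^2 .
\]
Let $\mu^k$ be the Gibbs measure with all $g_j$ such that $k\in I_j$ deleted. Its density with respect to $\mu_\beta$ lies between $e^{-\beta W}$ and $e^{\beta W}$. Under $\mu^k$ the groups $z_{<k}$, $z_k$ and $z_{>k}$ are independent. The law of $z_k$ is strongly log-concave, with Poincar\'e constant at most $B/\beta$ \cite{BGL}. So the $k$-th expectation is at most $2e^{2\beta W}(B/\beta)\mu^k(|\partial_{z_k}\phi|^2)$. Changing back to $\mu_\beta$ and to the variable $v$ gives the claim. \qed
\end{proof}

For $\beta\ge1$, the logarithm of the density of $Z_0$ with respect to $\mu_\beta$ is at most $4d\log P+2\beta P_0+d\log(\kappa\sqrt{2\pi B})$. By Lemma~\ref{lem:poincare}, the diffusion at constant $\beta$ is thus within total variation distance $\varepsilon/4$ of $\mu_\beta$ after time
\begin{equation}\label{eq:mix}
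e^{3\beta W}(\kappa P_0B\beta/\varepsilon)^{O(1)}\log P .
\end{equation}

\begin{proof}[Part (i)]
Smoothness gives $\mathcal Z(\beta)\ge(2\pi/(\beta B))^{d/2}$. If $z^0$ minimizes $\sum_kf_k$, then $F-\min F\ge|z-z^0|^2/(2B)-Wd$. Hence $\mathcal Z(1/W)\le e^d(2\pi BW)^{d/2}$, and
\[
\mu_\beta(F>\min F+\varepsilon d/2)\le e^{-(\beta-1)\varepsilon d/2}\,e^d(\beta B^2W)^{d/2}.
\]
This is at most $\varepsilon/4$ if $\beta$ is a large absolute multiple of $\varepsilon^{-1}\log(BW/\varepsilon)$. Let $P$ be a sufficiently large fixed power of $\kappa P_0(BW/\varepsilon)^{W/\varepsilon}$, so that \eqref{eq:mix} is below $P$. Apply \eqref{eq:transfer} with $S=\{\CE\le\min\CE+\varepsilon d/2\}$. Since $|\nabla\CE|^2\le2P_0\CE$, we have $\CE\le\min\CE+\varepsilon d$ within distance $P^{-1/2}$ of $S$. \qed
\end{proof}

\begin{proof}[Part (ii)]
We first mix at a moderate inverse temperature $\beta^{(0)}\ge1$. We then cool geometrically as in \cite{KV}, with $\beta^{(i+1)}=(1+\frac1{2d})\beta^{(i)}$.

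By the upper and lower quadratic bounds on $F_j$, halving $\beta$ multiplies the partition function of the $j$-th block by at most $B^{|I_j|}$. Let $\mathcal K$ be the product of the balls in A3. Markov's inequality gives
\begin{equation}\label{eq:conc}
\mu_\beta(\mathcal K^c)\le dB^{d_0}e^{-\beta/(2B^3)},\qquad\mu_\beta(|v-v^*|>\varepsilon/2)\le B^de^{-\beta\varepsilon^2/(8B\kappa^2)} .
\end{equation}
The second quantity is at most $\varepsilon/4$ after $I=O(d\log(\kappa dB/\varepsilon))$ cooling stages.

Let $\beta<\beta'$ belong to consecutive stages. As $\mathcal Z$ is decreasing and log-convex,
\[
\mu_{\beta'}\Big(\Big(\frac{d\mu_\beta}{d\mu_{\beta'}}\Big)^2\Big)=\frac{\mathcal Z(2\beta-\beta')\mathcal Z(\beta')}{\mathcal Z(\beta)^2}\le\Big(\frac{\mathcal Z(\beta/2)}{\mathcal Z(\beta)}\Big)^{1/d}\le B .
\]
A log-concave probability measure has Poincar\'e constant at most $C_0$ times the squared diameter of its support, with $C_0$ absolute \cite{Bobkov}. We apply this to $\mu_{\beta'}$ conditioned on $\mathcal K$. For $0\le\phi\le1$ it gives the weak Poincar\'e inequality (cf.\ \cite{RW})
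\[
\Var_{\mu_{\beta'}}\phi\le C_0\kappa^2d\,\mu_{\beta'}(|\nabla_v\phi|^2)+\mu_{\beta'}(\mathcal K^c).
\]
By Gr\"onwall's inequality, the image of $\phi$ under the semigroup at time $T$ has variance at most $e^{-2T/(C_0\kappa^2d)}+\mu_{\beta'}(\mathcal K^c)$. By Cauchy--Schwarz, a stage of length $T$ started from $\mu_\beta$ therefore ends within total variation distance
\[
\sqrt B\,\big(e^{-2T/(C_0\kappa^2d)}+\mu_{\beta'}(\mathcal K^c)\big)^{1/2}
\]
of $\mu_{\beta'}$. By \eqref{eq:conc}, this is at most $\varepsilon/(4I)$ for $T=(\kappa dB/\varepsilon)^{O(1)}$ and $\beta^{(0)}=C(B)(d_0+\log(\kappa d/\varepsilon))$.

The errors of the stages add up. So the diffusion ends within $\varepsilon/2$ of $v^*$ with probability at least $1-3\varepsilon/4$. By \eqref{eq:mix}, the total time and all inverse temperatures are at most $P=(2^{d_0}\kappa P_0/\varepsilon)^{C(n,B,W)}$. Now \eqref{eq:transfer} gives the claim. \qed
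\end{proof}

\section{A Machine Learning Example}\label{sec:nn}

Theorem~\ref{thm:main} also applies when all variables interact. Consider a two-layer network with $J$ neurons, parameters $v=(v_1,\dots,v_J)\in(\R^r)^J$, and regularized risk
\[
\CE(v)=\E_{(x,y)}\,\ell\Big(\frac1J\sum_{j=1}^J\varphi(v_j,x),\,y\Big)+\frac1{2BJ}\sum_{j=1}^J|v_j|^2 .
\]
We assume that the vector-valued neuron $\varphi(\cdot,x)$ is $C^2$ and bounded by $B\ge1$, together with its first two derivatives. The loss $\ell(\cdot,y)\ge0$ is convex and $C^2$, and $\ell(0,y)$ and its first two derivatives are bounded by $B$. The softmax cross-entropy used in \cite{FKR} is such a loss. The observation $\widehat\CE_t$ replaces the expectation by the average over a random batch of data, of any size. In this section $C$ depends only on $B$ and $n$.

\begin{theorem}\label{thm:nn}
Let $n\ge2$, $\varepsilon\in(0,1/2)$ and $J\ge C/\varepsilon$. There are parameters for \eqref{eq:cbo} with $\sigma^2<2\lambda$ and cost at most $J^C(r/\varepsilon)^{Cr/\varepsilon}$ such that $\CE(\bar v_K)\le\min\CE+\varepsilon$ with probability at least $1/2$.
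\end{theorem}

The exponential part of the cost involves the dimension $r$ of one neuron, rather than the number $d=rJ$ of parameters.

\begin{proof}
The problem has size $CrJ$. We treat the diffusion one neuron at a time, as in the analysis of mean-field Langevin dynamics \cite{CRW}. Take $\beta=\bar\beta J$ with $\bar\beta\ge2$, and $Z_0$ as in Section~\ref{sec:opt}. Write $\Ent\varrho=\int\varrho\log\varrho$. The free energy $\mathcal F(\varrho)=\beta\varrho(\CE)+\Ent\varrho$ of the law $\varrho$ of $Z$ decreases at rate $\mathcal I=\varrho(|\nabla\log(\varrho/\mu_\beta)|^2)$.

Let $\varrho^j$ and $\mu^j$ be the conditional laws of $v_j$ given the other neurons, under $\varrho$ and $\mu_\beta$. The potential of $\mu^j$ is $\bar\beta|v_j|^2/(2B)$ plus a function of oscillation at most $2\bar\beta B^2$. The Gaussian logarithmic Sobolev inequality and the Holley--Stroock perturbation lemma \cite{BGL} give
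\[
\mathcal I\ge\varkappa\sum_j\E\KL(\varrho^j\|\mu^j),\qquad\varkappa=\frac{2\bar\beta}Be^{-2\bar\beta B^2}.
\]

Let $v^*$ be a minimizer and $\nu=\frac1J\sum_j\mathcal N(v_j^*,\Id/\bar\beta)$. Let $\CE(\nu)$ be the risk with both averages over neurons replaced by integrals against $\nu$. Then $\CE(\nu)\le\min\CE+Cr/\bar\beta$ and $\Ent\nu\le\frac r2\log\bar\beta$. Let $v^{(j)}$ be $v\sim\varrho$ with $v_j$ replaced by an independent sample of $\nu$. Subtracting $\KL(\nu\|\mu^j)\ge0$ gives
\[
\E\KL(\varrho^j\|\mu^j)\ge\E\Ent\varrho^j-\Ent\nu+\beta\,\E[\CE(v)-\CE(v^{(j)})] .
\]
The chain rule for entropy gives $\sum_j\E\Ent\varrho^j\ge\Ent\varrho$. Expanding $\ell$ to first order, summing over $j$ and using convexity gives
\[
\sum_j\E[\CE(v^{(j)})-\CE(v)]\le\CE(\nu)-\varrho(\CE)+2B^3/J .
\]
Hence $\mathcal I\ge\varkappa(\mathcal F-\mathcal F_*)$ with $\mathcal F_*=\beta(\min\CE+2B^3/J)+CrJ\log\bar\beta\ge0$.

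Initially $\mathcal F\le C\beta+4d\log P$. After time $T=1+\varkappa^{-1}\log(C\beta+4d\log P)$ we therefore have $\mathcal F\le\mathcal F_*+1$. Comparison with $\mathcal N(0,B\,\Id)$ shows $\Ent\varrho\ge-J\varrho(\CE)-CrJ$. Since $\min\CE\le C$, we obtain
\[
\E\,\CE(Z_T)-\min\CE\le C\Big(\frac{r\log\bar\beta}{\bar\beta}+\frac1J\Big).
\]
This is at most $\varepsilon/8$ for $\bar\beta=Cr\varepsilon^{-1}\log(r/\varepsilon)$ and $J\ge C/\varepsilon$ with large enough constants. By Markov's inequality, $Z_T$ lies in $S=\{\CE\le\min\CE+\varepsilon/2\}$ with probability at least $3/4$. We conclude by \eqref{eq:transfer} with $P=J^C(r/\varepsilon)^{Cr/\varepsilon}$, as in Theorem~\ref{thm:opt}(i). \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

With a fixed batch size, the fluctuations of the consensus point feed variance back into the swarm. Just above $\sigma^2=2\lambda n/(n+1)$, this gain balances the loss of the tails outside the search box. The swarm then keeps a stable width and anneals. This gives anisotropic CBO polynomial complexity on multimodal problems whose structure is not aligned with its noise.

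The threshold was established for small $\alpha$ only. It remains open whether a similar mechanism operates for the large $\alpha$ used in practice. It is also open how far $N$ can be reduced, since in a small swarm each particle enters many batches and Lemma~\ref{lem:chaos} gives no information.

\end{document}
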